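# The Strongest Fair Notions of Warrant Definable by Dialectical Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** DeLP evaluates arguments with dialectical trees whose branches are subject to constraints. García, Prakken and Simari showed that the standard constraints can yield inadmissible sets of warranted arguments, and proposed the game for grounded semantics instead. This paper determines how much can be warranted under any fair choice of constraints. We consider finite ground programs with arbitrary strict partial argument orderings. We allow all protocols that judge a line by the relations of identity, subargument, preference, defeat and concordance among its own arguments. Such a protocol is *fair* if, in every program, an opponent who holds an admissible set against the thesis can avoid losing without leaving that set.

We prove that there is a strongest fair protocol, and we give it a declarative semantics. Among the fair protocols whose warranted sets are admissible there is again a strongest one. It computes a complete extension that lies between the grounded and the ideal extension and in general differs from both. If fairness is weakened to soundness, then no strongest protocol exists. No protocol of the kind considered computes ideal, preferred or stable acceptance. On explicitly given defeat graphs, both new notions of warrant are PSPACE-complete.

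## 1 Introduction

Defeasible Logic Programming, or DeLP (García and Simari 2004), decides whether an argument is warranted by building a tree of argumentation lines. Each line is checked on its own against a list of constraints. For example, arguments may not be repeated, and the arguments of each side must be jointly consistent, or *concordant*. The argument game for grounded semantics has the same form but different constraints. We call any such choice of constraints a *protocol*.

García, Prakken and Simari (2020) compared these two protocols in their study of DeLP and ASPIC⁺. They found that DeLP's non-repetition rule, and also its concordance condition on the opponent, can make the set of warranted arguments inadmissible. They therefore proposed a version of DeLP with grounded semantics. Their comparison leaves the underlying design question open. Does a designer who wants dialectical trees and admissibility have to settle for grounded semantics? If not, how much more can be warranted, and with which constraints?

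We answer these questions for finite ground programs and for all fair protocols that inspect the relations used by DeLP and the grounded game. Fairness says that an opponent who has an admissible position against the thesis can hold out using only arguments from that position. It is required for all programs and all argument orderings. The main results are the following.

1. One fair protocol warrants everything that any fair protocol warrants (Theorem 7). It requires the opponent to stay coherent and, whenever an earlier answer meets the current challenge, to reuse the first such answer. No other fair constraints, however complicated, warrant a single further argument.

2. Among the fair protocols with admissible warrant there is also a strongest one (Theorem 9). It imposes coherence on the opponent only after the opponent has insisted on an objection that was already answered. It computes a complete extension that can be larger than the grounded extension. Hence it inherits the rationality results for ASPIC⁺ when there are finitely many arguments.

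Three negative results complement these theorems. Unconditional concordance for the opponent is incompatible with the rationality postulates of Caminada and Amgoud (2007), given the simplest case of reinstatement (Proposition 12). No protocol computes ideal, preferred or stable acceptance (Proposition 13). If fairness is replaced by soundness of the outcome, then there is no strongest protocol (Theorem 14).

Section 2 reviews earlier work and Section 3 fixes the formal setting. Sections 4 and 5 prove the two main theorems. Section 6 discusses other semantics, the role of fairness and computational complexity, and Section 7 concludes.

## 2 History

Concordance was introduced by Simari, Chesñevar and García (1994) to exclude fallacious argumentation, and it became part of standard DeLP. Chesñevar and Simari (2007) treat constraints on lines as abstract parameters. Jakobovits and Vermeir (1999) and Modgil and Caminada (2009) similarly parameterise argument games by legal-move functions. Soto et al. (2025) give a principle-based framework for analysing the semantics obtained from different game rules. Our notion of protocol belongs to this tradition. We know of no earlier result that identifies a strongest protocol in a class of this generality.

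Games that go beyond grounded semantics are well known, but they use information from more than one line. The preferred game of Vreeswijk and Prakken (2000) allows backtracking. That of Modgil and Caminada (2009) requires the proponent's arguments in the whole strategy to be conflict-free. The ideal dispute trees of Dung, Mancarella and Toni (2007) also have global conditions. From this work we take the idea of examining a player who must remain coherent, and the idea of forming the largest admissible set of arguments that have no defensible defeater.

Another line of research weakens admissibility in order to discount incoherent attacks. It includes weak admissibility (Baumann, Brewka and Ulbricht 2020) and the tenability semantics of Andrews, San Mauro and Spoerl (2026), which use commitment games with conflict-free moves and have PSPACE-complete variants. Here we keep Dung's notion of admissibility as the standard against which protocols are measured.

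## 3 Formal Preliminaries

### 3.1 Abstract Argumentation Frameworks

A framework (Dung 1995) consists of a set of arguments, here always finite, and a defeat relation. A set defeats an argument if one of its members does, and it *defends* an argument if it defeats all its defeaters. A set is *conflict-free* if it defeats none of its members, and *admissible* if it also defends all of them.

An admissible set is a *complete* extension if it contains everything it defends, *preferred* if it is maximal, and *stable* if it defeats everything outside it. The *grounded* extension is the least complete one. The *ideal* extension is the largest admissible set contained in every preferred extension (Dung et al. 2007). We use Dung's fundamental lemma: if an admissible set $S$ defends $A$, then $S\cup\{A\}$ is admissible.

### 3.2 Defeasible Logic Programming

A *program* has a finite set $\Pi$ of facts and strict rules $L_0\leftarrow L_1,\dots,L_n$, and a finite set $\Delta$ of defeasible rules $L_0\Leftarrow L_1,\dots,L_n$. The $L_i$ are ground literals, with strong negation $\sim$. A defeasible rule with an empty body is a *presumption* and is identified with its head. A set of facts and rules is *contradictory* if chaining them derives two complementary literals. The set $\Pi$ must not be contradictory. A program also comes with a strict partial order $\prec$ on its arguments, where $A\prec B$ means that $B$ is preferred.

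**Definition 1 [Arguments, Defeat and Concordance]** An *argument* is a pair $\langle R,L\rangle$ where $R\subseteq\Delta$ is minimal such that $\Pi\cup R$ derives $L$ and is not contradictory. Argument $A'$ is a *subargument* of $A$, written $A'\sqsubseteq A$, if its rule set is included in that of $A$. Literals $L$ and $L'$ *disagree* if $\Pi\cup\{L,L'\}$ is contradictory.

Argument $B$ is a *proper defeater* of $A$ if its conclusion disagrees with that of some $A'\sqsubseteq A$ with $A'\prec B$. It is a *blocking defeater* of $A$ if the same holds with $A'$ and $B$ incomparable. In either case $B$ *defeats* $A$. A set of arguments is *concordant* if $\Pi$ together with all their rules is not contradictory.

Three properties follow immediately.

- **(D1)** The relation $\sqsubseteq$ is a preorder. A proper (blocking) defeater of $A'$ is a proper (blocking) defeater of every $A$ with $A'\sqsubseteq A$.
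- **(D2)** Singletons are concordant. Any set of subarguments of members of a concordant set is concordant.
- **(D3)** Concordant sets are conflict-free.

Our examples are given as finite directed graphs without loops. The *program of a graph* has $\Pi=\emptyset$. For each vertex $v$ it has the presumption ${\sim}x_v$ and the rule $x_v\Leftarrow\{{\sim}x_u : u\to v\}$. There is one argument $N_v$ for ${\sim}x_v$, and one argument for $x_v$, which we identify with $v$. We put $N_u\prec v$ for all $u$ and $v$. This is a last-link ordering with two priority levels.

In this program $u$ defeats $v$ iff $u\to v$, and all defeats are proper. No vertex is a subargument of another, and a set of vertices is concordant iff it is conflict-free. The $N_v$ defeat nothing, so they do not affect the status of the vertices. Adding preferences between vertices changes no defeat.

### 3.3 Protocols

A *line* is a finite sequence $[A_0,\dots,A_n]$ in which each argument after the first defeats its predecessor. Arguments with an even index are *supporting* and are moved by the proponent $P$. The others are *interfering* and are moved by the opponent $O$.

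**Definition 2 [Protocols]** Lines $[A_0,\dots,A_n]$ and $[B_0,\dots,B_n]$, possibly of different programs, are *similar* if the correspondence $A_i\mapsto B_i$ preserves and reflects identity, $\sqsubseteq$, $\prec$, proper defeat, blocking defeat and concordance of subsets. A *protocol* is a class of lines, called *acceptable*, that contains all one-element lines and is closed under similarity and under nonempty initial parts.

**Definition 3 [Warrant]** In the game for $A$, the players extend $[A]$ in turn, keeping the line acceptable. Argument $A$ is *warranted* if $P$ has a strategy under which every game ends, after finitely many moves, with $O$ unable to move. One protocol is *at least as strong* as another if in every program it warrants every argument that the other warrants.

When the tree of acceptable lines is finite, this is DeLP's marking procedure. DeLP's constraints form a protocol, and so do the rules of the grounded game. A protocol need not be computable, need not treat the players alike, and need not have finite trees.

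There are two natural standards of coherence for a player. We let *coherent* mean either "conflict-free" throughout or "concordant" throughout. Section 4 holds under both readings. In both, subsets of coherent sets are coherent and coherent sets are conflict-free.

**Definition 4 [Soundness and Fairness]** A *position* is a coherent admissible set. A protocol is *sound* if in no program does it warrant an argument that is defeated by a position. It is *fair* if, whenever a position $E$ of any program defeats $A$, the proponent has no winning strategy in the game for $A$ in which $O$ may only move members of $E$.

Fair protocols are sound, since a winning strategy for $P$ remains winning when $O$'s choices are restricted. Fairness adds that an opponent who holds a position never has to put forward arguments outside it. Every protocol that leaves $O$ unconstrained, such as the grounded game, is fair.

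**Example 1** Take the graph with $b\to a$ and $b\leftrightarrow c$. In standard DeLP the line $[a,b,c]$ cannot be extended, since $O$ may not repeat $b$. So $a$ is warranted, although the position $\{b\}$ defeats it. Hence DeLP's own protocol is not sound.

## 4 The Strongest Fair Protocol

In this section we define a protocol, characterise it declaratively, and use the characterisation to show that no fair protocol warrants more.

### 4.1 Examinations

**Definition 5 [Examinations]** In the *examination* of $B$, a defender opens with $B$. A challenger and the defender then take turns, each move defeating the previous one. The challenger's moves are *challenges* and the defender's moves, including $B$, are *commitments*. A commitment is *new* at its first occurrence. The rules are as follows.

- **(E1)** The set of commitments is coherent.
- **(E2)** If a challenge is defeated by an earlier commitment, then the defender replies with the first commitment that defeats it.
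- **(E3)** A challenge may be repeated only if a new commitment has been made since it was last moved.

A *play* is any line that obeys these rules. A player who cannot move loses. Argument $B$ is *sustainable* if the defender has a winning strategy. An argument is *safe* if it has no sustainable defeater.

With $n$ arguments there are at most $n$ new commitments, each followed by at most $n$ challenges before the next. So plays have at most $2n^2+1$ moves, and one of the players has a winning strategy.

The *examination protocol* $\Phi_{\rm ex}$ accepts $[A_0,\dots,A_n]$ iff $n=0$ or $[A_1,\dots,A_n]$ is a play. Thus $O$ is the defender and $P$ the challenger, and $\Phi_{\rm ex}$ warrants exactly the safe arguments.

This protocol is fair. A position $E$ defeats every challenge to its members, its subsets satisfy (E1), and (E2) only prescribes arguments that the defender has already moved. So a defender who opens in $E$ can always move within $E$.

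**Example 2** Let $G_1$ have the edges
$$b\to a,\qquad c_i\to b,\quad d_i\to c_i\quad(i=1,2),\qquad d_1\leftrightarrow d_2 .$$
No position contains $b$, since its defence needs both $d_1$ and $d_2$. Yet $b$ is sustainable. After $[b,c_i,d_i]$ the only challenge is $d_{3-i}$, which $d_i$ answers.

Now add a vertex $w$ with $w\leftrightarrow d_1$ and $b\to w$. After $[b,c_1,d_1,w]$, rule (E2) forces the reply $b$. The challenge $c_2$ then wins, since $d_2$ violates (E1). So (E2) lets the challenger return to an earlier commitment without backtracking.

### 4.2 Layered Positions

For nodes of a rooted tree, $s\le t$ means that $s$ is $t$ or an ancestor of $t$.

**Definition 6 [Layered Positions]** A *layered position* is a finite rooted tree with a set $L_t$ of arguments, a *layer*, at each node $t$. Writing $L_{<t}=\bigcup_{s<t}L_s$, we require for all $t$:

- **(L1)** $L_t$ and $L_{<t}$ are disjoint and their union is coherent;
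- **(L2)** every defeater of a member of $L_t$ is defeated by $L_t$ or by the layer of a child of $t$;
- **(L3)** no defeater of a member of $L_t$ is defeated by $L_{<t}$.

Its *members* are the members of its layers.

Positions are the layered positions with one node. In general, layers on different branches may conflict. In $G_1$, the root layer $\{b\}$ with children $\{d_1\}$ and $\{d_2\}$ is a layered position.

**Lemma 3** Every member of a layered position is sustainable.

*Proof.* The defender maintains a node $t$ such that its last move is in $L_t$ and all its commitments are in $L_t\cup L_{<t}$. If an earlier commitment defeats the next challenge, then the reply prescribed by (E2) is in $L_t$ by (L3). Otherwise (L2) supplies a reply in $L_t$ or in the layer of a child, which then becomes the current node. Rule (E1) holds by (L1). The defender can thus always move, and plays are finite. ∎

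**Lemma 4** Let $\sigma$ be a winning strategy for the defender of $B$. Then there is a layered position with $B$ in its root layer, all of whose members are commitments in plays that follow $\sigma$.

*Proof.* Let $\mathcal S$ be the finite set of plays that follow $\sigma$ and end with a new commitment. For $p\in\mathcal S$, let $K(p)$ be its set of commitments, ordered by first occurrence. Say that there is a *step* from $D$ to $D'$ if $D'$ defeats some defeater of $D$. Let $R(p)$ be the set of commitments reachable from the last move of $p$ by zero or more steps within $K(p)$. Successive moves of the defender are joined by steps, so every commitment reaches all later ones. Hence
$$R(p)\text{ is a final segment of }K(p).\tag{$*$}$$

*Claim.* Suppose $C$ defeats some $D\in R(p)$ and $K(p)$ does not defeat $C$. Then $p$ has an extension $p'\in\mathcal S$ with exactly one further commitment, and this commitment defeats $C$.

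For an argument $X$ defeated by $K(p)$, let $\mathrm{first}(X)$ be the first commitment that defeats it. Call a step from $D_1$ to $D_2$ *forced* if $D_2=\mathrm{first}(X)$ for some defeater $X$ of $D_1$. Every step taken in $p$ is forced: either (E2) applied, or no earlier commitment defeated the challenge. So every commitment reaches all later ones by forced steps. An arbitrary step within $K(p)$ from $D_1$ through $X$ to $D_2$ can therefore be replaced by the forced step to $\mathrm{first}(X)$, followed by forced steps to $D_2$.

Take a shortest path of forced steps from the last move of $p$ to $D$. Its challenges are distinct, because their replies are distinct, and they all differ from $C$. Since $p$ ends with a new commitment, (E3) allows the challenger to move them in order and then to move $C$. The replies before $C$ are dictated by (E2). As $\sigma$ is winning, it answers $C$, necessarily with a new commitment. This proves the claim.

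Call a set $H$ *sealed at* $p$ if $R(q)\cap H=\emptyset$ for every extension $q\in\mathcal S$ of $p$, including $p$ itself. We build the tree from the root. Each node $t$ receives a play $p\in\mathcal S$, with last move $D$, such that $K(p)\setminus\{D\}=L_{<t}$ and $L_{<t}$ is sealed at $p$. The root receives $[B]$.

Given $p$, choose a longest extension $q\in\mathcal S$ of $p$ with $D\in R(q)$. One exists, since $p$ itself qualifies. Put $L_t=R(q)$. By $(*)$ and sealing, $L_t=K(q)\setminus L_{<t}$, so (L1) follows from (E1). A violation of (L3) would put a member of $L_{<t}$ in $R(q)$, so (L3) holds as well.

Moreover, $K(q)$ is sealed at every proper extension of $q$ in $\mathcal S$. Indeed, suppose that $q'\in\mathcal S$ properly extends $q$ and that $R(q')$ meets $K(q)$. By $(*)$, $R(q')$ contains the last move of $q$. It then includes $R(q)$ and so contains $D$, contrary to the choice of $q$.

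Finally, consider each defeater $C$ of a member of $L_t$ that $L_t$ does not defeat. By (L3), $K(q)$ does not defeat $C$. The claim, applied to $q$, yields a play that we give to a new child of $t$. The layer of this child will contain a defeater of $C$, so (L2) holds. The tree is finite, since it is finitely branching and the sets of commitments grow along its branches. ∎

**Corollary 5** The sustainable arguments are exactly the members of layered positions. Every defeater of a sustainable argument has a sustainable defeater.

*Proof.* Combine Lemmas 3 and 4, and use (L2). ∎

### 4.3 The Upper Bound

It remains to show that no fair protocol can expose a layered position. We unfold it into a genuine position of another program, in which conflicts between different branches have disappeared while each branch looks as before. The idea resembles unravelling in modal logic. Here, however, cycles and repetitions within a line must be preserved, since a protocol can see them.

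Fix a layered position of a program $\mathcal P$, and let $V=V_O\cup V_P$, where
$$V_O=\{(t,D): D\in L_t\},\qquad V_P=\{(t,C): L_t\text{ defeats }C\text{ and }L_{<t}\text{ does not}\}.$$
These sets are disjoint, since layers are conflict-free. For $v=(t,X)$ write $\nu(v)=t$ and $\bar v=X$. A subset of $V$ is *aligned* if its nodes lie on one branch.

**Lemma 6** There is a program $\mathcal P'$ with distinct arguments $Z_v$ $(v\in V)$ such that:

- **(a)** on every aligned set, the map $Z_v\mapsto\bar v$ preserves and reflects all the relations of Definition 2;
- **(b)** $E=\{Z_v: v\in V_O\}$ is a position of $\mathcal P'$;
- **(c)** if $u\in V_O$, $v\in V_P$ and $Z_u$ defeats $Z_v$, then $\nu(v)\le\nu(u)$.

*Proof.* Let $\trianglelefteq$ be the transitive closure of the reflexive relation "$u,v$ are aligned and $\bar u\sqsubseteq\bar v$". Then $u\trianglelefteq v$ implies $\bar u\sqsubseteq\bar v$. Also,
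$$\text{if }u\in V_P\text{ and }u\trianglelefteq v,\text{ then }v\in V_P\text{ and }\nu(v)\le\nu(u).\tag{1}$$
It suffices to check this for aligned $u,v$. By (D1), $L_{\nu(u)}$ defeats $\bar v$. So $v\notin V_O$ by (L1), and the definition of $V_P$ then excludes $\nu(u)<\nu(v)$.

Write ${\downarrow}X$ for the downward closure of $X$ under $\trianglelefteq$. By (1), ${\downarrow}V_O=V_O$.

A *link* is a triple $e=(u,w,k)$ where $u,w$ are aligned, $k$ is "proper" or "blocking", and $\bar u$ is a defeater of kind $k$ of $\bar w$. By (L1), no link joins two members of $V_O$.

*The program.* It has one fact $f$, a presumption $g$, a presumption $y_v$ for each $v\in V$, and a presumption $h_e$ for each link $e$. Put
$$M_v=\{g\}\cup\{y_w: w\trianglelefteq v\}\cup\{h_{(u,w,k)}: w\trianglelefteq v\}.$$
The strict rules are:

1. $x_v\leftarrow M_v$, for each $v\in V$;
2. ${\sim}f\leftarrow x_u,h_e$, for each link $e=(u,w,k)$;
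3. ${\sim}f\leftarrow\{g\}\cup\{x_v:v\in Y\}$, for each aligned $Y$ such that $\bar Y=\{\bar v:v\in Y\}$ is not concordant.

Its strict part derives only $f$. For nonempty $X\subseteq V$, the presumptions $\bigcup_{v\in X}M_v$ derive $x_u$ iff $u\in{\downarrow}X$. If they trigger a rule of type 2, then both ends of its link are in ${\downarrow}X$, and their images are not concordant by (D3). Hence
$$\Pi\cup\textstyle\bigcup_{v\in X}M_v\text{ is contradictory iff }\bar Y\text{ is not concordant for some aligned }Y\subseteq{\downarrow}X,\tag{2}$$
where $\Pi$ is the strict part of $\mathcal P'$.

By (2) and (D2), $Z_v=\langle M_v,x_v\rangle$ is an argument. Clearly $Z_u\sqsubseteq Z_v$ iff $u\trianglelefteq v$. The only other arguments are those for $f$ and for the single presumptions. Let $H_e$ be the argument for $h_e$.

Put $Z_u\prec Z_v$ iff $\bar u\prec\bar v$. Put $H_e\prec Z_v$ for all proper links $e$ and all $v$. With no other comparisons, this is a strict partial order.

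*The defeats.* Among conclusions of arguments, the only disagreeing pairs are the bodies of rules of type 2. To see this, note that rules of type 3 have $|Y|\ge2$ by (D2), and so need at least three literals. Two literals trigger a rule of type 1 only if they are $g$ and some $y_v$, and then they yield only $x_v$. So the defeaters of $Z_v$ are exactly:

- $Z_u$, with kind $k$, for each link $(u,w,k)$ with $w\trianglelefteq v$;
- $H_e$, for each blocking link $e=(u,w,k)$ with $u\trianglelefteq v$.

In the second case $Z_u$ also defeats $H_e$.

*Proof of (a).* The map $v\mapsto\bar v$ is injective on an aligned set. For two members of $V_O$ this follows from disjointness in (L1), for two members of $V_P$ from the definition of $V_P$, and for a mixed pair from conflict-freeness. The claims for $\sqsubseteq$ and $\prec$ hold by construction. Those for the two kinds of defeat follow from the list above and (D1). The claim for concordance follows from (2) and (D2).

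*Proof of (b).* Since ${\downarrow}V_O=V_O$ and no link joins two members of $V_O$, the set $E$ is conflict-free. If coherence means concordance, then $E$ is concordant by (2) and (L1).

Let $v\in V_O$. A defeater $Z_u$ of $Z_v$ has $u\in V_P$. Some $D\in L_{\nu(u)}$ then defeats $\bar u$, so $Z_{(\nu(u),D)}\in E$ defeats $Z_u$. A defeater $H_e$ of $Z_v$ has $e=(u,w,k)$ with $u\trianglelefteq v$, so it is defeated by $Z_u\in E$. Thus $E$ is admissible.

*Proof of (c).* There is a link $(u,w,k)$ with $w\trianglelefteq v$, and $w\in V_P$ because $u\in V_O$. Since $\bar u\in L_{\nu(u)}$ defeats $\bar w$, we do not have $\nu(u)<\nu(w)$. As $u,w$ are aligned, $\nu(w)\le\nu(u)$. Finally, $\nu(v)\le\nu(w)$ by (1). ∎

**Theorem 7** Under either reading of coherence, the following are equivalent for every argument $A$ of every program.

1. Some fair protocol warrants $A$.
2. The examination protocol warrants $A$.
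3. $A$ is safe.
4. No member of a layered position defeats $A$.

Hence $\Phi_{\rm ex}$ is a fair protocol that is at least as strong as every fair protocol.

*Proof.* We have already shown that (2), (3) and (4) are equivalent and that $\Phi_{\rm ex}$ is fair. So it remains to derive (3) from (1).

Suppose that $P$ has a winning strategy $\tau$ for $A$ under a fair protocol $\Phi$, and that $A$ has a sustainable defeater. By Lemma 4, there is a layered position whose root layer $L_r$ defeats $A$. Form $\mathcal P'$ and $E$ as in Lemma 6. Then $v_0=(r,A)$ is in $V_P$, and the position $E$ defeats $Z_{v_0}$.

We give $P$ a winning strategy for $Z_{v_0}$ against an opponent confined to $E$. The strategy ensures that the line $[Z_{v_0},\dots,Z_{v_n}]$ satisfies $\nu(v_0)\le\dots\le\nu(v_n)$ and that its image $[\bar v_0,\dots,\bar v_n]$ follows $\tau$. The first condition makes the line aligned. By (a) it is then similar to its image, so either both are acceptable or neither is.

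The supporting arguments will all come from $V_P$, so by (c) every move of $O$ preserves the first condition. Suppose that $O$ acceptably moves $Z_{(t,D)}$. Then $D$ acceptably extends the image, and $\tau$ replies with a defeater $C$ of $D$. By (L3), $L_{<t}$ does not defeat $C$. If $L_t$ defeats $C$, then $(t,C)\in V_P$. Otherwise (L2) gives a child $s$ of $t$ with $(s,C)\in V_P$. The proponent moves the corresponding argument of $\mathcal P'$. This preserves both conditions, so by (a) the move defeats $Z_{(t,D)}$ and is acceptable.

Thus $P$ can always move. An infinite game would have an infinite image following $\tau$, which is impossible. So $P$ wins, contradicting the fairness of $\Phi$. ∎

## 5 The Strongest Fair Protocol with Admissible Warrant

From now on, coherent means conflict-free, so that the positions are the admissible sets. The set of safe arguments need not be admissible. In a cycle of length three, for instance, no vertex is sustainable and so all are safe. We now determine what remains if admissibility is required.

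### 5.1 The Line-Ideal Extension

**Definition 7 [Line-Ideal Extension]** The *line-ideal extension* $I$ is the union of all admissible sets of safe arguments.

**Proposition 8** $I$ is a complete extension. It includes the grounded extension and is included in the ideal extension.

*Proof.* Members of admissible sets are sustainable, so no admissible set defeats a safe argument. Hence $I$ is conflict-free. As a union of admissible sets it defends its members, so it is admissible.

Suppose that $I$ defends $A$. If $A$ had a sustainable defeater, then some member of $I$ would defeat that argument. By Corollary 5, this member would not be safe. So $A$ is safe, and $A\in I$ by the fundamental lemma. Thus $I$ is complete and includes the grounded extension.

A preferred extension $E$ defeats no member of $I$. Since $E$ defends itself, $I$ defeats no member of $E$ either. So $E\cup I$ is admissible, and $I\subseteq E$. ∎

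### 5.2 A Protocol with Two Stages

Definition 7 is global: it asks for a whole admissible set, and for a refutation of each of its defeaters. Nevertheless, it can be checked one line at a time.

**Definition 8 [Two-Stage Protocol]** The protocol $\Phi_{\rm two}$ accepts a line $[A_0,\dots,A_n]$ iff it is a play, or there is an odd $m\le n$ such that

1. $[A_0,\dots,A_{m-1}]$ is a play;
2. $A_m$, as the next challenge in that play, violates (E3); and
3. $[A_m,\dots,A_n]$ is a play.

In the first stage, $P$ is examined and $O$ may move any defeater. If $O$ repeats an objection although $P$ has needed no new argument since it was last moved, then the roles change. In the second stage, $O$ must defend that objection in a fresh examination. Both stages have bounded length, so all dialectical trees are finite.

**Theorem 9** Let coherence be conflict-freeness.

1. $\Phi_{\rm two}$ is fair.
2. In every program, $\Phi_{\rm two}$ warrants exactly the members of $I$.
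3. If the arguments warranted by a fair protocol in a program form an admissible set, then they all belong to $I$.

Hence $\Phi_{\rm two}$ is a strongest protocol among the fair protocols whose warranted sets are always admissible.

*Proof.* (1) Let an admissible set $E$ defeat the root. While $O$ stays in $E$, every supporting argument is defeated by $E$. The first stage does not constrain $O$, and in the second stage $O$ can stay in $E$ as in Section 4.1. So $O$ can always move.

(2) Let $A\in I$. Since $I$ is admissible, $P$ can stay in $I$ throughout the first stage. If $O$ starts the second stage, it does so with a defeater of a safe argument. That defeater is not sustainable, so $P$ wins as challenger.

Conversely, let $\tau$ be a winning strategy for $A$. Its restriction $\sigma$ to the first stage answers every challenge allowed by (E3). So $\sigma$ is a winning strategy for the defender in the examination of $A$.

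We claim that every commitment $D$ in a play following $\sigma$ is safe. If not, let $O$ follow that play up to $D$ and then move a sustainable defeater of $D$. By Corollary 5, $O$ can continue with sustainable arguments for as long as the first stage lasts. This stage is bounded and $\tau$ always has a reply, so one of these moves starts the second stage. Then $O$ is defending a sustainable argument and wins, a contradiction.

Apply Lemma 4 to $\sigma$, and let $S$ be the set of members of the resulting layered position. Then $A\in S$, and $S$ defends its members by (L2). They are sustainable by Lemma 3 and safe by the claim, so none defeats another. Thus $S$ is an admissible set of safe arguments, and $A\in I$.

(3) By Theorem 7, the warranted arguments are safe. ∎

The next example is a case of floating defeat (cf. Makinson and Schlechta 1991). It shows that $I$ can exceed the grounded extension.

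**Example 10** Take $a\leftrightarrow b$, $s_1\leftrightarrow s_2$, $s_1\to b$ and $s_2\to b$. One may read $a$ and $b$ as opposing testimonies, and $s_1,s_2$ as rival accounts that both discredit $b$. The grounded extension is empty.

Under $\Phi_{\rm two}$, the proponent wins with the line $[a,b,a,b,s_1]$. The second occurrence of $b$ starts the second stage, in which $O$ cannot answer with $s_2$. Standard DeLP also warrants $a$, because of concordance. So this verdict of DeLP can be kept together with admissibility.

### 5.3 On Rationality Postulates

The postulates of Caminada and Amgoud (2007) require that the accepted arguments be closed under subarguments, and that their conclusions be closed under the strict rules. They also require that these conclusions contain no complementary pair (direct consistency), even after strict closure (indirect consistency).

Sections 4.1 and 4.2, Proposition 8 and Theorem 9(2) use only the defeat relation. They therefore apply to any finite framework, if we add that a self-defeating argument cannot open an examination and is thus neither sustainable nor warranted by $\Phi_{\rm two}$.

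**Corollary 11** Consider an ASPIC⁺ framework with finitely many arguments, symmetric negation and ASPIC⁺'s standard attack relation. Assume that its axioms are indirectly consistent, its strict rules are closed under transposition, and its ordering is reasonable in the sense of Modgil and Prakken (2013). Then the arguments warranted by $\Phi_{\rm two}$ satisfy all four postulates.

*Proof.* Under these assumptions every complete extension satisfies them (Modgil and Prakken 2013, Section 4.2), and $I$ is complete. ∎

It matters that $\Phi_{\rm two}$ does not constrain $O$ from the start. García et al. (2020) showed that unconditional concordance conflicts with admissibility. It also conflicts with the postulates, whatever the other constraints are.

**Proposition 12** Suppose that a protocol requires the interfering arguments of every line to be conflict-free, and warrants $a$ in the graph $c\to b\to a$. Then in some program it violates subargument closure, strict closure or direct consistency.

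*Proof.* Let $\mathcal Q$ be the program of the graph
$$b\to a_1,\quad b\to a_2,\quad c_1\to b,\quad c_2\to b,\quad a_2\to c_1,\quad a_1\to c_2,$$
extended with the strict rule $r\leftarrow x_{a_1},x_{a_2}$. This adds one argument $R$, for $r$, which we rank like the vertices. It defeats nothing, its only defeater is $b$, and $a_2$ and $N_b$ are among its subarguments. Define $\mathcal Q'$ likewise from the graph without $c_2$. Assume that the three postulates hold in both programs.

In $\mathcal Q$, the line $[a_1,b,c_1]$ is similar to $[a,b,c]$. The only defeater of $c_1$ is $a_2$, which $O$ cannot move after $b$. So $a_1$ is warranted, and by symmetry so is $a_2$. By strict closure, $R$ is warranted. Hence either $[R,b]$ is not acceptable or some $[R,b,c_i]$ is acceptable.

Both lines $[R,b,c_i]$ are similar to the line $[R,b,c_1]$ of $\mathcal Q'$, which $O$ cannot extend. So $R$ is warranted in $\mathcal Q'$, and therefore so are $a_2$ and $N_b$. In $\mathcal Q'$, all lines from $a_2$ or $b$ stay in the cycle formed by $a_2,b,c_1$, and rotating this cycle preserves similarity. So $b$ is warranted too. But $b$ and $N_b$ have complementary conclusions. ∎

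## 6 Further Limits of Dialectical Trees

### 6.1 Other Semantics

Let $G_2$ be obtained from the graph $G_1$ of Example 2 by replacing $d_1\leftrightarrow d_2$ with $d_1\leftrightarrow e_1$ and $d_2\leftrightarrow e_2$, where $e_1,e_2$ are new vertices.

**Proposition 13** No protocol, fair or not, computes membership of the ideal extension in all programs. The same holds for sceptical and for credulous acceptance under preferred or stable semantics.

*Proof.* Add the edge $a\to b$ to both graphs, obtaining $G_1^+$ and $G_2^+$. In $G_1^+$, a line from $a$ or $b$ first alternates between these two. It may then pass to $c_i$ and $d_i$, after which it alternates between $d_{3-i}$ and $d_i$. Replacing $d_{3-i}$ by $e_i$ gives a similar line of $G_2^+$, and this is an isomorphism between the trees of lines. So every protocol gives $a$ the same status in both graphs, and likewise for $b$.

The preferred extensions of $G_1^+$ are $\{a,d_1,c_2\}$ and $\{a,d_2,c_1\}$. Both are stable, and the ideal extension is $\{a\}$. But $G_2^+$ has the stable extension $\{b,d_1,d_2\}$. So each of the listed notions distinguishes the graphs at $a$ or at $b$. ∎

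By Theorem 9, it follows that $I$ is sometimes strictly smaller than the ideal extension.

### 6.2 Soundness without Fairness

Fairness restricts how the opponent can be made to play, while soundness restricts only the outcome. One might hope that soundness is enough for an optimum to exist. It is not.

**Theorem 14** There is a sound protocol $\Psi$ such that no sound protocol is at least as strong as both $\Psi$ and the grounded game. Hence there is no strongest sound protocol.

*Proof.* We use three graphs, in each case adding the preference $m\prec a$:

- $J_1$ is $G_1$ with $m\to a$, $m\to d_1$, $z\to m$, $x\to m$ and $a\to x$;
- $J_2$ is $G_2$ with $m\to a$, $m\to d_1$ and $z\to m$;
- $J_3$ is $z\to m\to a$.

Consider these lines of $J_1$, indexed from 0:
$$\begin{aligned}\lambda_1&=[a,b,c_1,d_1,m],\\ \lambda_2&=[a,m,x,a,m,x,a,b,c_1,d_1,m,x,a,b,c_2],\\ \lambda_3&=[a,m,x,a,m,x,a,m,z].\end{aligned}$$
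Under $\Psi$, the proponent may move only if the result is similar to an initial part of some $\lambda_i$. The opponent moves freely, with three exceptions.

- After a line similar to $\lambda_1$, it has no move.
- After a line similar to the initial part of $\lambda_2$ ending at index 2, 4, 10 or 12, it must repeat the argument with index 0, 2, 2 or 7, respectively.
- After a line similar to $\lambda_2$, its move must not conflict with the argument with index 9.

Then $\Psi$ warrants $a$ in $J_1$. Whatever $O$ does, $P$ completes one of the three lines, and $O$ cannot continue.

To see that $\Psi$ is sound, let a position $E$ defeat the root $A$. First suppose that $A$ has no defeater $M$ with $M\prec A$. Then $P$ can only follow $\lambda_1$ and cannot complete it, so $O$ wins by staying in $E$.

Otherwise, let $O$ open with such an $M$, so that $P$ can only follow $\lambda_2$ or $\lambda_3$. The prescribed repetitions are possible by similarity. At indices 7, 9 and 15, the opponent moves members of $E$. It can do so because index 6 holds the root, and the arguments at indices 8 and 14 defeat the one at index 7. The third exception is respected because $E$ is conflict-free. So $O$ can always move.

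Now let $\Phi$ be at least as strong as $\Psi$ and the grounded game. Then $\Phi$ warrants $a$ in $J_1$ and in $J_3$. We show that it also warrants $a$ in $J_2$.

If $O$ opens with $m$, then $P$ wins with $z$, as in $J_3$. If $O$ opens with $b$, then $P$ follows its winning strategy from $J_1$, moving $e_i$ whenever that strategy answers $d_i$ with $d_{3-i}$. All moves of $O$ are then among $b,d_1,d_2,z$, and every defeater of these in $J_1$ has a counterpart in $J_2$. The line stays within $\{a,b,c_1,d_1,e_1,m,z\}$ or within $\{a,b,c_2,d_2,e_2\}$, and so it is similar to its counterpart in $J_1$. Thus $P$ wins.

But the position $\{b,d_1,d_2,z\}$ of $J_2$ defeats $a$, so $\Phi$ is not sound. ∎

### 6.3 Complexity

**Proposition 15** Given a finite directed graph without loops and a vertex $a$, it is PSPACE-complete to decide whether $a$ is safe, and also whether $a\in I$.

*Proof.* Both games have polynomial length and their moves can be checked in polynomial time, which gives membership. For hardness we use the PSPACE-complete problem of evaluating a formula $Q_1v_1\dots Q_nv_n\,\varphi$ with $\varphi$ in conjunctive normal form (Stockmeyer and Meyer 1973).

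The graph has vertices $a\leftrightarrow b$. For each literal $\ell$ it has a vertex $\ell$ and a copy $\ell'$, where $\ell'$ and the complement of $\ell$ defeat each other. An existential variable has one *gate* vertex, defeated by both its literals. A universal variable has two gates, one defeated by each literal. The gates of $v_1$ defeat $b$, and those of $v_{i+1}$ defeat both literals of $v_i$. Each clause is a vertex that defeats both literals of $v_n$ and is defeated by the copies of its own literals.

Consider the examination of $b$. A challenge along a mutual defeat is answered, by (E2), with the argument just challenged. It changes no commitment and cannot be repeated at once. The other challenges pass through the gates in order. The defender chooses the existential literals, and the challenger determines the universal ones.

The challenger then moves a clause. The defender must answer with a copy $\ell'$ of one of its literals, and (E1) permits this iff $\ell$ was chosen. After such an answer the challenger runs out of moves. So $b$ is sustainable iff the formula is true. Hence $a$ is safe iff the formula is false. Since $\{a\}$ is admissible, $a\in I$ iff $a$ is safe. ∎

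## 7 Conclusion

We have determined how much dialectical trees can fairly warrant in finite ground programs, when lines are judged by the relations among their own arguments. Both sides of the comparison by García et al. (2020) find support in the results. DeLP's demand that the opponent be coherent, together with the reuse of earlier answers, achieves everything that fair constraints can achieve. Imposed unconditionally, it conflicts with the rationality postulates. Imposed only after the proponent has withstood an examination, it yields the strongest admissible notion of fair warrant. Grounded semantics is thus not forced by admissibility, although it remains much cheaper to compute unless P = PSPACE.

The results concern argument evaluation only. They do not repair the failures of closure and consistency caused by DeLP's definitions of argument and attack, since every protocol warrants all undefeated arguments.

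Three questions remain. The proof of Theorem 7 uses fairness for all orderings, so more may be possible if one comparison criterion, such as specificity, is fixed. More may also be possible for protocols that read the rules inside arguments. Finally, it is open whether strongest fair protocols exist when a bounded amount of backtracking is allowed.

## References

Andrews, U., San Mauro, L. and Spoerl, J. 2026. Tenability and weak semantics: Modeling non-uniform defense – extended version. arXiv:2605.02024.

Baumann, R., Brewka, G. and Ulbricht, M. 2020. Revisiting the foundations of abstract argumentation – semantics based on weak admissibility and weak defense. In *Proceedings of AAAI 2020*.

Caminada, M. and Amgoud, L. 2007. On the evaluation of argumentation formalisms. *Artificial Intelligence 171*, 286–310.

Chesñevar, C. I. and Simari, G. R. 2007. A lattice-based approach to computing warranted beliefs in skeptical argumentation frameworks. In *Proceedings of IJCAI 2007*.

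Dung, P. M. 1995. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games. *Artificial Intelligence 77*, 321–357.

Dung, P. M., Mancarella, P. and Toni, F. 2007. Computing ideal sceptical argumentation. *Artificial Intelligence 171*, 642–674.

García, A. J., Prakken, H. and Simari, G. R. 2020. A comparative study of some central notions of ASPIC⁺ and DeLP. *Theory and Practice of Logic Programming 20*. arXiv:1909.02810.

García, A. J. and Simari, G. R. 2004. Defeasible logic programming: An argumentative approach. *Theory and Practice of Logic Programming 4*, 95–138.

Jakobovits, H. and Vermeir, D. 1999. Dialectic semantics for argumentation frameworks. In *Proceedings of ICAIL 1999*.

Makinson, D. and Schlechta, K. 1991. Floating conclusions and zombie paths: Two deep difficulties in the "directly skeptical" approach to defeasible inheritance nets. *Artificial Intelligence 48*, 199–209.

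Modgil, S. and Caminada, M. 2009. Proof theories and algorithms for abstract argumentation frameworks. In *Argumentation in Artificial Intelligence*. Springer, 105–129.

Modgil, S. and Prakken, H. 2013. A general account of argumentation with preferences. *Artificial Intelligence 195*, 361–397. Revised version: arXiv:1804.06763.

Simari, G. R., Chesñevar, C. I. and García, A. J. 1994. The role of dialectics in defeasible argumentation. In *Proceedings of the XIV International Conference of the Chilean Computer Science Society*.

Soto, Y. O., Cohen, A., Deagustini, C. A. D., Martinez, M. V. and Simari, G. I. 2025. A principle-based framework for analyzing dialogue game-based semantics. In *Proceedings of KR 2025*.

Stockmeyer, L. J. and Meyer, A. R. 1973. Word problems requiring exponential time. In *Proceedings of STOC 1973*, 1–9.

Vreeswijk, G. and Prakken, H. 2000. Credulous and sceptical argument games for preferred semantics. In *Proceedings of JELIA 2000*, 239–253.
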